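\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\App}{\mathrm{App}}

\title{Replay For Risk-Sensitive Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive and robust temporal difference (TD) methods are standard tools of safe reinforcement learning. With function approximation, their guarantees require either a level of risk that vanishes as the discount factor $\gamma$ approaches one, or features that approximate much more than the value function. Here, we determine what is possible without these assumptions. We first find the exact range in which linear TD converges. For the algorithm of \citet{mihatsch2002} with risk parameter $\kappa$, it is $\kappa^2+\gamma^2<1$. We then learn beyond this range, with a reweighting that can be implemented as biased replay \citep{szlak2021}. Each candidate in a class $\F$ replays a transition with a probability that grows with its disagreement with the current prediction. After $n$ steps of a single trajectory, the error is at most a constant times the best approximation error, plus $O((\log|\F|/n)^{1/p})$. The exponent $p\ge2$ is any number above a critical value $p^\ast$, which is finite for every $\gamma$ under expectile, CVaR and $\chi^2$ uncertainty of any size. For linear features and even $p$ we give a polynomial time version. Finally, we show that wherever TD can diverge, no algorithm improves on the exponent $p^\ast$.
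\end{abstract}

\section{Introduction}
A learner that cares about safety should give bad outcomes more weight than their probability alone suggests. One way to do this is to enlarge negative TD errors and shrink positive ones \citep{mihatsch2002}. Another is to compute each target under the least favorable distribution in an uncertainty set \citep{iyengar2005,nilim2005,ruszczynski2010}. In the tabular setting both lead to a maximum norm contraction, whatever the level of risk.

Large problems call for function approximation. For the expected return, on-policy TD with linear features converges, and its error is within a constant factor of the best that the features allow \citep{tsitsiklis1997}. \citet{tamar2014} extended this guarantee to robust values, assuming that no transition probability can be increased by a factor of $1/\gamma$. At $\gamma=0.99$ this permits a change of about one percent. Later works have weakened this assumption or replaced it by stronger demands on the features (section~\ref{sec:previous}). To our knowledge, the following question has remained open: \emph{can a risk-sensitive value function be learned from one trajectory, at every discount factor and level of risk, using a class that approximates only that function?}

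Our method is related to an idea of \citet{szlak2021}: the choice of which experiences to replay changes the distribution that the learner effectively sees, and this choice can be designed. Reshaped distributions appear here in two places. In the analysis, we regard the difference between two risk-sensitive TD errors as an ordinary TD error under a reshaped distribution. This shows that the stability of linear TD depends on the second moment of the reshaping, and gives the exact threshold (theorem~\ref{thm:td}).

In the algorithm, we reshape the distribution a second time, now over states. Replaying a transition with probability $|x|^{p-2}$, where $x$ is the disagreement between two estimates at its state, replaces the second moment by the moment of order $p/(p-1)$. For large $p$ this moment is close to one, and discounting prevails. We obtain a positive answer to the question for every uncertainty set whose densities have a bounded moment of some order above one (theorem~\ref{thm:replay}), with a polynomial time version for linear features (theorem~\ref{thm:linear}).

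Beyond the threshold, the rate that we obtain is slower than $n^{-1/2}$. We show that its exponent is the best possible, and that without the moment condition no polynomial rate exists (theorem~\ref{thm:lower}). Lastly, we extend the upper bounds to optimal Q-values (theorem~\ref{thm:control}).

\section{Previous work}\label{sec:previous}
\paragraph{Experience replay} \mbox{ } \\
Replay \citep{lin1993} is usually prioritized in order to speed up learning \citep{schaul2016}. \citet{fujimoto2020} show that a change of priorities has the same expected effect as a change of loss function. \citet{szlak2021} deliberately bias replay toward bad outcomes, and prove that tabular Q-learning converges to the fixed point of the resulting effective model. Their bias depends on the outcome of a transition and moves the fixed point. Ours depends only on the state from which the transition starts, so it leaves the fixed point in place. Reweighting states for the sake of stability also appears in \citet{kolter2011}, for risk-neutral off-policy TD.

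\paragraph{Risk-sensitive learning with function approximation} \mbox{ } \\
\citet{mihatsch2002} and \citet{shen2014} prove tabular convergence for transformed TD errors, and such updates remain in use \citep{panahi2026}. Let $\xi$ denote the density of a perturbed transition distribution relative to the true one. The assumption of \citet{tamar2014}, also used by \citet{badrinath2021}, is $\gamma\sup\xi<1$. The closest result to our theorem~\ref{thm:td} is that of \citet{kose2021}, who prove convergence of risk-averse linear TD when $\gamma^2(1+\sup|\xi-1|)<1$. Both conditions imply ours, since $\E\xi^2\le\sup\xi$, and we also prove a converse. \citet{zhou2023} design special uncertainty sets, of small radius, that suit function approximation.

Other works avoid a restriction on $\gamma$ by asking more of the function class. The bounds of \citet{panaganti2022} and \citet{mandal2025} depend on how well the class approximates its own image under the robust Bellman mapping. \citet{li2023} evaluate a sequence of intermediate adversarial models. Our bounds involve only the approximation of the true value function, and need no coverage assumption. In the risk-neutral case, \citet{xie2021} learn from realizability alone by comparing pairs of candidates, under a strong coverage condition.

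\paragraph{Techniques} \mbox{ } \\
Our algorithms choose their predictions by defensive forecasting \citep{vovk2005}, and handle delayed feedback with interleaved copies \citep{weinberger2002}. The potential in theorem~\ref{thm:linear} is that of online ridge regression \citep{azoury2001}. Bounds for ordinary TD along a trajectory go back to \citet{schapire1996}, and $L^p$ bounds for value iteration to \citet{munos2007}. Our counterexamples amplify errors geometrically, as do those of \citet{tsitsiklis1996} and \citet{wang2021}.

\section{Setting and algorithm}
\subsection{Setting}
We fix a policy in an MDP with a finite state space $S$ and a discount factor $\gamma\in(0,1)$. At state $s$, the reward and next state $(r,s')$ are drawn from an unknown distribution with finite support. We denote the transition matrix by $P$. The learner observes one trajectory $s_0,r_0,s_1,r_1,\dots$. None of our error bounds depends on $|S|$.

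An \emph{uncertainty set} $\U$ is a set of distributions of nonnegative, finitely valued random variables with mean one, which includes the constant $1$. We write $\xi\in\U$ when the distribution of $\xi$ belongs to $\U$. For a function $Y$ of the outcome $(r,s')$ at state $s$, let
\[
\rho_s(Y)=\inf_{\xi\in\U}\E[\xi Y\mid s],\qquad \rho_s^+(Y)=-\rho_s(-Y)=\sup_{\xi\in\U}\E[\xi Y\mid s],
\]
where $\xi$ is also a function of the outcome. Since $\rho_s$ is monotone and commutes with adding constants, $(TV)(s)=\rho_s(r+\gamma V(s'))$ is a maximum norm contraction with factor $\gamma$. Its fixed point $V^\ast$ is the risk-sensitive value function that we wish to learn.

We measure the size of $\U$ by
\[
m_p=\sup_{\xi\in\U}\big(\E\,\xi^{p/(p-1)}\big)^{(p-1)/p}\quad(p>1),\qquad p^\ast=\inf\{p>1:\gamma m_p<1\},
\]
with $p^\ast=\infty$ if there is no such $p$.

\subsection{Risk-sensitive TD learning}
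Given a prediction $v\in\R$ for the current state and a function $g:S\to\R$ for the next one, we consider two kinds of TD error $D(v,g)$.
\begin{itemize}
\item \textbf{Model A: asymmetric errors} \citep{mihatsch2002}. For $\kappa\in[0,1)$,
\[
D(v,g)=u(r+\gamma g(s')-v),\qquad u(x)=x-\kappa|x|.
\]
Only the observed transition is needed. Here $\U$ consists of the densities $\zeta/\E\zeta$ with $\zeta\in[1-\kappa,1+\kappa]$, and $\rho_s$ is an expectile.
\item \textbf{Model B: robust targets} \citep{tamar2014}. For an arbitrary $\U$,
\[
D(v,g)=\rho_s(r+\gamma g(s'))-v,
\]
which the learner can evaluate at the current state. In formulas that cover both models we set $\kappa=0$ for model B.
\end{itemize}
Let $\bar D_s(v,g)=\E[D(v,g)\mid s]$. In both models $\bar D_s(V^\ast(s),V^\ast)=0$. For model A this holds because $\E u(Y-v)=\min_\zeta\E[\zeta(Y-v)]$, which vanishes exactly at $v=\min_\zeta\E[\zeta Y]/\E\zeta$. Our positive results for model B use only the bound $m_p$ on the densities, so they also apply when each state has its own set of densities.

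For features $\phi:S\to\R^d$ and $V_\theta(s)=\phi(s)^\top\theta$, linear TD is the iteration
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+\alpha_t\,D\big(V_{\theta_t}(s_t),V_{\theta_t}\big)\,\phi(s_t),
\end{equation}
where $D$ is computed at transition $t$. The step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

\subsection{Convergence of risk-sensitive TD learning}
We give the main steps here and the complete proofs in the appendix. The first lemma, proved in appendix~\ref{app:moments}, collects the properties of $m_p$ that we need.

\begin{lemma}\label{lem:moments}
For $p\ge p_0>1$ we have $1\le m_p\le m_{p_0}^{p_0/p}$. Consequently, $p^\ast$ is finite if and only if some $m_p$ is finite. Moreover, $\gamma m_p<1$ for $p>p^\ast$, and $\gamma m_p>1$ for $1<p<p^\ast$. In model A, $m_2=(1-\kappa^2)^{-1/2}$.
\end{lemma}

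The next lemma compares the TD errors of two estimates. Throughout, $J(x)=|x|^{p-2}x$.

\begin{lemma}\label{lem:drift}
Let $p\ge2$ satisfy $\gamma m_p<1$, and let $c=(1-\kappa)(1-\gamma m_p)$. There is $b\in[0,1]$ with the following property. For any state $s$, numbers $v,v'$ and functions $g,g'$, put
\[
x=v-v',\qquad y=\big(\E[\,|g(s')-g'(s')|^p\mid s]\big)^{1/p},\qquad \Delta=\bar D_s(v,g)-\bar D_s(v',g').
\]
Then
\begin{align}
\Delta\, J(x)&\le-c|x|^p+b\,(y^p-|x|^p),\label{eq:drift}\\
|\Delta|&\le2(|x|+y).\label{eq:lip}
\end{align}
\end{lemma}

The proof, in appendix~\ref{app:drift}, applies H\"older's inequality to the reshaped distribution. It is essential that $b$ does not depend on the state or on the estimates, because the last term of~\eqref{eq:drift} then telescopes along the true trajectory. With $p=2$ this gives the positive half of the following characterization.

\begin{theorem}\label{thm:td}
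Consider iteration~\eqref{eq:td} in either model.
\begin{enumerate}
\item Suppose $\gamma m_2<1$. For every irreducible chain and all linearly independent features, $\theta_t$ converges with probability 1 to a point $\theta^\infty$ that does not depend on $\theta_0$, and
\[
\|V_{\theta^\infty}-V^\ast\|_\pi\le\frac{4}{(1-\kappa)(1-\gamma m_2)}\min_\theta\|V_\theta-V^\ast\|_\pi,
\]
where $\|\cdot\|_\pi$ is the $L^2$ norm under the stationary distribution $\pi$.
\item Suppose $\gamma m_2>1$. For every step size sequence there are an irreducible chain with zero rewards, a single feature and an initial point such that $|\theta_t|\to\infty$ with probability 1.
\item Suppose $\gamma m_2=1$. In model B the convergence statement of part 1 still holds. In model A the divergence statement of part 2 holds, with a constant nonzero reward.
\end{enumerate}
In particular, the algorithm of Mihatsch and Neuneier converges for all such chains and features if and only if $\kappa^2+\gamma^2<1$.
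\end{theorem}

The proof is in appendix~\ref{app:td}. In part 2 we have $V^\ast=0$, so TD diverges although the data are on-policy and the value function is represented exactly. For model A, a deterministic cycle of two states suffices.

\section{Replay for stability}
We now turn to learning when $\gamma m_2\ge1$. An ordinary TD step reduces the gap $x$ between two estimates when $\Delta x$ is negative on average. If the transition is replayed with probability $|x|^{p-2}$, the relevant average becomes that of $\Delta J(x)$, which lemma~\ref{lem:drift} controls as soon as $p>p^\ast$. The gap that we would like to use is the distance to the unknown $V^\ast$. We therefore give each candidate value function its own replay probabilities.

From here on, rewards lie in $[0,1-\gamma]$, so that $V^\ast$ takes values in $[0,1]$. The chain need not be irreducible or stationary. At time $t$ the learner holds a function $g_t:S\to[0,1]$ and predicts $v_t=g_t(s_t)$. We write $D_t=D(v_t,g_{t+1})$ for the error at transition $t$, and note that $|D_t|\le2$. In model A it is simply $u(r_t+\gamma v_{t+1}-v_t)$. We compare the learner with a fixed function $f$ through
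\[
\Err_n=\Big(\frac1n\sum_{t=0}^{n-1}\E|v_t-V^\ast(s_t)|^p\Big)^{1/p},\quad
\App_n(f)=\Big(\frac1n\sum_{t=0}^{n}\E|f(s_t)-V^\ast(s_t)|^p\Big)^{1/p}.
\]
The history $\Hist_t$ consists of the trajectory up to $s_t$ and the learner's random choices for transitions $0,\dots,t-1$.

\subsection{Disagreement prioritized replay}
The following lemma says that the predictions are accurate unless the replayed TD errors persistently point toward $f$.

\begin{lemma}\label{lem:test}
Let $p$ and $c$ be as in lemma~\ref{lem:drift}, and suppose that $g_t$ and $g_{t+1}$ are determined by $\Hist_t$. Let $f:S\to\R$ satisfy $|f(s)-v|\le M$ for all $s$ and all $v\in[0,1]$. If for some $\Gamma\ge0$
\begin{equation}\label{eq:test}
\E\sum_{t=0}^{n-1}\Big(D_t\,J(f(s_t)-v_t)-\frac c2|f(s_t)-v_t|^p\Big)\le\Gamma,
\end{equation}
then
\[
\Err_n\le\frac9c\App_n(f)+\Big(\frac{2(\Gamma+M^p)}{cn}\Big)^{1/p}.
\]
\end{lemma}

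The proof, in appendix~\ref{app:test}, sums lemma~\ref{lem:drift} along the trajectory. Algorithm~\ref{alg:replay} enforces~\eqref{eq:test} for all members of a finite class at once. A candidate gains weight when a transition that it replays has a TD error pointing toward it. The prediction is chosen so that the expected total weight stays the same, whatever that error turns out to be. Updates take effect after $K\ge2$ steps, which ensures that $g_{t+1}$ is known at time $t$.

\begin{algorithm}[t]
\caption{Risk-sensitive evaluation with disagreement prioritized replay}
\label{alg:replay}
\begin{algorithmic}
\STATE input: a finite class $\F$ of functions $S\to[0,1]$, exponent $p\ge2$, step size $\eta$, delay $K\ge2$
\STATE init: $\omega_t(f)=1/|\F|$ for all $f\in\F$ and $0\le t<K$
\STATE notation: $g_t(s)$ is the unique $v\in[0,1]$ with $\sum_{f}\omega_t(f)\,J(f(s)-v)=0$
\FOR{$t=0,1,2,\dots$}
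\STATE Predict $v_t=g_t(s_t)$, observe $r_t,s_{t+1}$, and compute $D_t=D(v_t,g_{t+1})$
\FOR{$f\in\F$}
\STATE With probability $w_t(f)=|f(s_t)-v_t|^{p-2}$, replay the transition to $f$:
\STATE \quad $\omega_{t+K}(f)=\omega_t(f)\big(1+\eta D_t\,(f(s_t)-v_t)\big)$
\STATE Otherwise set $\omega_{t+K}(f)=\omega_t(f)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:replay}
Let $p\ge2$ satisfy $\gamma m_p<1$, and let $c=(1-\kappa)(1-\gamma m_p)$. In either model, algorithm~\ref{alg:replay} with $\eta=c/8$ satisfies, for every $n\ge1$,
\[
\Err_n\le\frac9c\min_{f\in\F}\App_n(f)+\Big(\frac{16K\ln(e|\F|)}{c^2n}\Big)^{1/p}.
\]
\end{theorem}

The proof is in appendix~\ref{app:replay}. For features with $\|\phi(s)\|\le1$ and parameters with $\|\theta\|\le R$, take a $1/n$-net of the parameters and clip the functions to $[0,1]$. Then $\ln|\F|\le d\ln(1+2Rn)$, and the best approximation error grows by at most $2/n$.

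The choice $K=2$ suffices for prediction along the trajectory. A larger $K$ also yields a single estimate of $V^\ast$. Suppose that $s_0$ is drawn from a stationary distribution $\pi$. Each $g_t$ is either deterministic or determined $K-1$ steps before $s_t$. By convexity, the average $\bar g=\frac1n\sum_{t<n}g_t$ therefore satisfies
\[
\E\sum_s\pi(s)|\bar g(s)-V^\ast(s)|^p\le\Err_n^p+\max_s\|P^{K-1}(s,\cdot)-\pi\|_{TV}.
\]

\subsection{Linear features in polynomial time}
The net above has size exponential in $d$. When $p$ is an even integer, we can instead summarize the replayed errors of all linear candidates in one vector. Let $N=(d+1)^{p-1}$ and
\[
\psi(v,s)=(v,\phi(s))^{\otimes(p-1)}\in\R^N,\qquad W_\theta=(-1,\theta)^{\otimes(p-1)}\in\R^N.
\]
Then $W_\theta^\top\psi(v,s)=J(V_\theta(s)-v)$. Algorithm~\ref{alg:linear} regresses past TD errors on $\psi$, and predicts a value at which the fitted error vanishes.

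\begin{algorithm}[t]
\caption{Disagreement prioritized replay for linear features}
\label{alg:linear}
\begin{algorithmic}
\STATE input: features $\phi$, even exponent $p\ge2$, delay $K\ge2$
\STATE init: $\Lambda_t=I_N$ and $z_t=0$ for $0\le t<K$
\STATE notation: $h_t(v,s)=\psi(v,s)^\top\Lambda_t^{-1}z_t$. If $h_t(0,s)\le0$ then $g_t(s)=0$. Otherwise $g_t(s)$ is the smallest root of $h_t(\cdot,s)$ in $[0,1]$, or $1$ if there is none
\FOR{$t=0,1,2,\dots$}
\STATE Predict $v_t=g_t(s_t)$, observe $r_t,s_{t+1}$, and compute $D_t=D(v_t,g_{t+1})$
\STATE With $\psi_t=\psi(v_t,s_t)$, set $\Lambda_{t+K}=\Lambda_t+\psi_t\psi_t^\top$ and $z_{t+K}=z_t+D_t\psi_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linear}
Let $p\ge2$ be even with $\gamma m_p<1$, let $c=(1-\kappa)(1-\gamma m_p)$, and let $\|\phi(s)\|\le1$ for all $s$. In either model, algorithm~\ref{alg:linear} satisfies, for every $n\ge1$ and every $\theta\in\R^d$,
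\[
\Err_n\le\frac9c\App_n(V_\theta)+(1+\|\theta\|)\Big(\frac{6K(d+1)^{p-1}\ln(1+n)}{c^2n}\Big)^{1/p}.
\]
\end{theorem}

The proof is in appendix~\ref{app:linear}. In model A, a step takes $O(N^2)$ arithmetic operations and one root computation for a univariate polynomial of degree at most $p-1$. For fixed $\kappa$ and $\gamma$ this is polynomial in $d$. In model B one must also evaluate the robust target at $g_{t+1}$.

\subsection{The best possible rate}
A larger exponent $p$ gives a slower rate. We now show that this loss belongs to the problem itself.

\begin{theorem}\label{thm:lower}
Fix $\U$, $\gamma$ and $1<p<p^\ast$. There is $c'>0$ such that for every $n\ge1$ there are two problems with the following properties. They share an irreducible transition matrix, an initial state, and features in $\R^2$ of norm at most one. In each, $V^\ast=V_\theta$ for some $\|\theta\|\le\sqrt2$. Every algorithm, even one that is given $P$ and the reward distributions of all states visited so far, has
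\[
\frac1n\sum_{t=0}^{n-1}\E|v_t-V^\ast(s_t)|\ge c'\,n^{-1/p}
\]
in at least one of the two problems.
\end{theorem}

The proof is in appendix~\ref{app:lower}. The rewards of the two problems differ only at states that the trajectory is unlikely to reach, but the least favorable distribution reaches them often enough to affect all values.

Thus, when $2\le p^\ast<\infty$, the optimal average error for a realizable linear class of fixed dimension $d\ge2$ and radius $R\ge\sqrt2$ is $n^{-1/p^\ast+o(1)}$. When $p^\ast=\infty$, no polynomial rate is possible. Note also that if $\gamma m_2>1$, then some finitely valued $\xi\in\U$ has $\gamma\|\xi\|_2>1$, and by continuity $p^\ast>2$. The threshold at which TD loses stability is therefore also the threshold beyond which no algorithm attains the rate $n^{-1/2}$.

\subsection{Learning optimal Q-values}
Suppose that actions are chosen by a fixed policy that gives every action probability at least $\nu>0$. The optimal risk-sensitive Q-values solve $Q^\ast(s,a)=\rho_{s,a}(r+\gamma\max_{a'}Q^\ast(s',a'))$. We run our algorithms on the chain of state-action pairs, with $\max_{a'}g(s',a')$ in place of $g(s')$ in the TD error.

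\begin{theorem}\label{thm:control}
If $\gamma\nu^{-1/p}m_p<1$, then theorems~\ref{thm:replay} and~\ref{thm:linear} hold in this setting, with $Q^\ast$ in place of $V^\ast$ and with $c=(1-\kappa)(1-\gamma\nu^{-1/p}m_p)$.
\end{theorem}

By lemma~\ref{lem:moments}, such a $p$ exists whenever $p^\ast<\infty$. The proof is in appendix~\ref{app:control}.

\section{Examples}
We work out what the theorems give for common choices of risk.

\paragraph{Asymmetric errors.} At $\gamma=0.99$, linear TD is guaranteed to converge exactly for $\kappa<\sqrt{1-\gamma^2}\approx0.141$. For this uncertainty set $\sup\xi=(1+\kappa)/(1-\kappa)$, so the conditions of \citet{tamar2014} and \citet{kose2021} hold for all chains only up to about $\kappa=0.005$ and $\kappa=0.010$. By lemma~\ref{lem:moments}, our algorithms apply to every $\kappa<1$, with any $p\ge2$ larger than $\ln(1-\kappa^2)/\ln\gamma$. For instance, at $\gamma=0.9$ and $\kappa=0.5$ linear TD can diverge, while algorithm~\ref{alg:linear} succeeds with $p=4$.

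\paragraph{CVaR and $\chi^2$ sets.} For conditional value at risk (CVaR) at level $\tau$, the set is $\{\xi\le1/\tau\}$ and $m_p=\tau^{-1/p}$, attained by $\xi\in\{0,1/\tau\}$. Robust TD is therefore guaranteed to converge if and only if $\gamma^2\le\tau$. For smaller $\tau$, the optimal rate is $n^{-\ln\gamma/\ln\tau+o(1)}$. For the $\chi^2$ ball $\{\E\xi^2\le1+\delta\}$, lemma~\ref{lem:moments} and the choice $\xi\in\{0,1+\delta\}$ give $m_p=(1+\delta)^{1/p}$ for $p\ge2$. The same conclusions follow with $\tau=1/(1+\delta)$.

\paragraph{KL and total variation sets.} For large $L$, the ball $\{\E\xi\ln\xi\le\delta\}$ contains the density that equals $L$ with probability $\delta/(L\ln L)$ and is constant otherwise. So does the ball $\{\E|\xi-1|\le\delta\}$. Hence $m_p=\infty$ for all $p$. For every $\gamma$ and every $\delta>0$, linear TD can diverge and realizability gives no polynomial rate. Polynomial guarantees for these sets, such as those of \citet{mandal2025}, must therefore rest on further assumptions.

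\section{Conclusions}
We determined exactly when one-step risk-sensitive TD with linear features is guaranteed to converge. Outside that range, replay probabilities that depend on disagreement recover a guarantee of the classical kind, in which the function class needs to approximate only the value function. They do so with the optimal exponent. Biased replay, proposed by \citet{szlak2021} as a way to obtain safe behavior, can thus also make a safety criterion learnable with function approximation.

Our polynomial time algorithm needs an even exponent, and its cost grows as $d^{O(p)}$. We do not know whether the exponent $p^\ast$ itself can be attained in polynomial time. We also leave open the case of an exploration policy that changes during learning.

\newpage
\section{Appendix}
For a random variable $Y$ we write $\|Y\|_p=(\E|Y|^p)^{1/p}$, and we let $p'=p/(p-1)$.

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
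\begin{proof}
We have $1/p'=(1-p_0/p)+(p_0/p)/p_0'$ and $\|\xi\|_1=1$. Interpolation of norms gives $1\le\|\xi\|_{p'}\le\|\xi\|_{p_0'}^{p_0/p}$, which is the first claim. So $m_p$ is nonincreasing, and tends to $1$ if it is ever finite. This proves the claims about finiteness and about $p>p^\ast$. If $\gamma m_p\le1$, then $\gamma m_{p_1}\le\gamma^{1-p/p_1}<1$ for all $p_1>p$, and so $p\ge p^\ast$.

In model A, the inequality $(\zeta-1)^2\le\kappa^2$ gives, with $\mu=\E\zeta$,
\[
\frac{\E\zeta^2}{\mu^2}\le\frac{2\mu-(1-\kappa^2)}{\mu^2}\le\frac1{1-\kappa^2}.
\]
Both steps are equalities when $\zeta=1+\kappa$ with probability $(1-\kappa)/2$ and $\zeta=1-\kappa$ otherwise, since then $\mu=1-\kappa^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
\begin{proof}
All expectations are conditional on $s$. The two targets differ by $\gamma Z$, where $Z=g(s')-g'(s')$. We use only that $\|Z\|_p\le y$.

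\emph{Model B.} By H\"older's inequality, $|\Delta+x|\le\sup_\xi\E[\xi\gamma|Z|]\le\gamma m_py$. This gives~\eqref{eq:lip}. By Young's inequality,
\[
\Delta J(x)\le\gamma m_p\,y|x|^{p-1}-|x|^p\le-(1-\gamma m_p)|x|^p+\frac{\gamma m_p}{p}(y^p-|x|^p),
\]
which is~\eqref{eq:drift} with $b=\gamma m_p/p$.

\emph{Model A.} The difference quotients of $u$ lie in $[1-\kappa,1+\kappa]$. Hence $\Delta=\E[\zeta(\gamma Z-x)]$ for a random $\zeta$ in this interval, which gives~\eqref{eq:lip}. For $z\ge0$ define
\[
H(z)=\sup\big\{\E[\zeta(\gamma Y-1)]:\ \zeta\in[1-\kappa,1+\kappa],\ Y\ge0,\ \E Y^p\le z\big\},
\]
where the supremum is over all finitely supported joint distributions of $(\zeta,Y)$. The function $H$ is finite and nondecreasing. It is concave, because joint distributions can be mixed. If $\E Y^p\le1$ and $\xi=\zeta/\E\zeta$, then
\[
\E[\zeta(\gamma Y-1)]=\E\zeta\cdot(\gamma\E[\xi Y]-1)\le-(1-\kappa)(1-\gamma m_p),
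\]
so $H(1)\le-c$. Let $b\ge0$ be a supergradient of $H$ at $1$. Then $H(z)\le-c+b(z-1)$ for all $z\ge0$, and $H(0)=-(1-\kappa)$ shows that $b\le1$. For $x=0$, inequality~\eqref{eq:drift} is trivial. For $x\ne0$,
\[
\Delta J(x)=|x|^p\,\E[\zeta(\gamma Z/x-1)]\le|x|^pH(y^p/|x|^p)\le-c|x|^p+b(y^p-|x|^p).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:td}}\label{app:td}
\begin{proof}
Write $\bar D(V)$ for the function $s\mapsto\bar D_s(V(s),V)$. Let $G(\theta,s)=\bar D(V_\theta)(s)\phi(s)$ and $G(\theta)=\sum_s\pi(s)G(\theta,s)$.

\emph{The limit point.} Suppose $\gamma m_2<1$. We average lemma~\ref{lem:drift}, with $p=2$, over $\pi$. Since $\pi P=\pi$, the term with $b$ vanishes, and
\begin{equation}\label{eq:mono}
\begin{aligned}
\langle\bar D(V)-\bar D(V'),V-V'\rangle_\pi&\le-c\|V-V'\|_\pi^2,\\
\|\bar D(V)-\bar D(V')\|_\pi&\le4\|V-V'\|_\pi.
\end{aligned}
\end{equation}
The features are linearly independent, so for some $\mu>0$,
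\begin{equation}\label{eq:strong}
\langle G(\theta)-G(\theta'),\theta-\theta'\rangle\le-\mu\|\theta-\theta'\|^2.
\end{equation}
Inequality~\eqref{eq:strong} also holds in model B when $\gamma m_2=1$. Indeed, let $e=V-V'$ and $\tilde e=TV-TV'$. H\"older's inequality gives $\|\tilde e\|_\pi\le\|e\|_\pi$, and we also have $\|\tilde e\|_\infty\le\gamma\|e\|_\infty$. Hence
\[
2\langle\tilde e-e,e\rangle_\pi=\|\tilde e\|_\pi^2-\|e\|_\pi^2-\|\tilde e-e\|_\pi^2\le-\min_s\pi(s)\,(1-\gamma)^2\|e\|_\infty^2.
\]
Since $G$ is Lipschitz, \eqref{eq:strong} makes $\theta\mapsto\theta+\epsilon G(\theta)$ a contraction for small $\epsilon>0$. So $G$ has a unique zero $\theta^\infty$.

For the error bound, let $V=V_{\theta^\infty}$. Then $\bar D(V)$ is orthogonal to every $V_\theta$, and $\bar D(V^\ast)=0$. By~\eqref{eq:mono},
\[
c\|V-V^\ast\|_\pi^2\le\langle\bar D(V),V^\ast-V\rangle_\pi=\langle\bar D(V),V^\ast-V_\theta\rangle_\pi\le4\|V-V^\ast\|_\pi\|V_\theta-V^\ast\|_\pi.
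\]

\emph{Convergence under~\eqref{eq:strong}.} We use the standard Poisson equation argument \citep{benveniste1990}. Below, $C$ denotes constants that do not depend on $t$. Let
\[
L(\theta)=1+\|\theta-\theta^\infty\|^2,\qquad k(\theta,s)=2\langle\theta-\theta^\infty,G(\theta,s)-G(\theta)\rangle.
\]
The function $k(\theta,\cdot)$ has mean zero under $\pi$, and $I-P$ is invertible on such functions. Put $\ell(\theta,\cdot)=(I-P)^{-1}k(\theta,\cdot)$. The update direction in~\eqref{eq:td} is Lipschitz in $\theta$ for each of the finitely many transitions. Therefore $\|\theta_{t+1}-\theta_t\|\le C\alpha_tL(\theta_t)^{1/2}$ and
\[
|\ell(\theta,s)|\le CL(\theta),\qquad|\ell(\theta,s)-\ell(\theta',s)|\le C\|\theta-\theta'\|\,(L(\theta)+L(\theta'))^{1/2}.
\]
Writing $\E_t$ for expectation given the trajectory up to $s_t$, we obtain
\begin{align*}
\E_tL(\theta_{t+1})&\le L(\theta_t)-2\mu\alpha_t\|\theta_t-\theta^\infty\|^2+\alpha_tk(\theta_t,s_t)+C\alpha_t^2L(\theta_t),\\
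\E_t\,\alpha_{t+1}\ell(\theta_{t+1},s_{t+1})&\le\alpha_t\,(P\ell(\theta_t,\cdot))(s_t)+C(\alpha_t^2+\alpha_t-\alpha_{t+1})L(\theta_t).
\end{align*}
Let $U_t=L(\theta_t)+\alpha_t\ell(\theta_t,s_t)$. Then $|U_t/L(\theta_t)-1|\le C\alpha_t$, so $U_t\ge L(\theta_t)/2$ after a deterministic time. From then on, adding the two inequalities and using $k+P\ell=\ell$ gives
\[
\E_tU_{t+1}\le\big(1+C(\alpha_t^2+\alpha_t-\alpha_{t+1})\big)U_t-2\mu\alpha_t\|\theta_t-\theta^\infty\|^2.
\]
The theorem of \citet{robbins1971} states that if nonnegative adapted sequences satisfy $\E_tU_{t+1}\le(1+\epsilon_t)U_t-X_t$ with $\sum_t\epsilon_t<\infty$, then almost surely $U_t$ converges and $\sum_tX_t<\infty$. Hence $\|\theta_t-\theta^\infty\|$ converges. Its limit is zero, because $\sum_t\alpha_t=\infty$.

\emph{Divergence in model A.} Suppose $\kappa^2+\gamma^2\ge1$. The chain alternates between states $1$ and $2$, starting from $1$, and every reward equals $-\bar r\le0$. Let $\lambda=(1+\kappa)/\gamma$, $\phi(1)=\sigma$ and $\phi(2)=\sigma\lambda$, where $\sigma>0$. Put $x_t=-\sigma\theta_t$ and $\beta_t=\sigma^2\alpha_t$. We have $u(z)\le(1+\kappa)z$ and $u(z)\le(1-\kappa)z$ for all $z$. So for even $t$,
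\begin{align*}
x_{t+1}&=x_t-\beta_t\,u(-\bar r-\kappa x_t)\ge(1+\beta_ta_1)x_t+\beta_t\bar r,\\
x_{t+2}&=x_{t+1}-\beta_{t+1}\lambda\,u(-\bar r+(\lambda-\gamma)x_{t+1})\ge(1-\beta_{t+1}a_2)x_{t+1},
\end{align*}
where $a_1=\kappa(1+\kappa)$ and $a_2=(1-\kappa)\lambda(\lambda-\gamma)>0$. Substituting $\lambda$ gives
\[
a_1-a_2=(1+\kappa)(\kappa^2+\gamma^2-1)/\gamma^2\ge0.
\]
Choose $\sigma$ so that $\beta_0a_1\le1/2$, and take $x_0=1$. Then all $x_t$ are positive, and for even $t$ we have $x_{t+1}\ge x_t$ and
\[
x_{t+2}\ge(1+\beta_ta_1)(1-\beta_ta_2)\,x_t+\beta_t\bar r/2.
\]
The sum of $\beta_t$ over even $t$ is infinite, and the sum of $\beta_t^2$ is finite. If $a_1>a_2$, the product of the factors diverges, so $x_t\to\infty$ already for $\bar r=0$. If $a_1=a_2$, take $\bar r=1$. The factors are then $1-\beta_t^2a_1^2$ and their product $\Pi$ is positive, so $x_{2j}\ge\frac{\Pi}{2}\sum_{i<j}\beta_{2i}\to\infty$.

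\emph{Divergence in model B.} Take $\xi\in\U$ with $\gamma\|\xi\|_2>1$, having values $\xi_1,\dots,\xi_k$ with positive probabilities $\mu_1,\dots,\mu_k$. The states are the words of length at most $h$ over $\{1,\dots,k\}$. A word shorter than $h$ is extended by the letter $i$ with probability $\mu_i$, and a word of length $h$ moves to the empty word. All rewards are zero. The feature of the empty word is $\sigma>0$, and $\phi(si)=\phi(s)\xi_i/\|\xi\|_2$. As long as $\theta_t<0$, the iteration reads
\[
\theta_{t+1}=\theta_t(1+\alpha_ta(s_t)),\qquad a(s)=\phi(s)\big(\gamma\rho_s^+(\phi(s'))-\phi(s)\big).
\]
We have $a(s)\ge(\gamma\|\xi\|_2-1)\phi(s)^2$ for words shorter than $h$, and $a(s)\ge-\phi(s)^2$ for the others. Under $\pi$, each length has probability $1/(h+1)$, and the mean of $\phi^2$ given the length is $\sigma^2$. Hence $\bar a=\sum_s\pi(s)a(s)$ is positive once $h(\gamma\|\xi\|_2-1)>1$.

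Choose $\sigma$ so that $\alpha_0\max_s|a(s)|\le1/2$, and take $\theta_0=-1$. Then $\theta_t$ stays negative, and
\[
\ln|\theta_n|\ge\sum_{t<n}\alpha_ta(s_t)-\sum_{t<n}\alpha_t^2a(s_t)^2.
\]
By the ergodic theorem, the partial sums of $a(s_t)-\bar a/2$ are almost surely bounded below by some $-X$, with $0\le X<\infty$. Since $\alpha_t$ is nonincreasing, summation by parts shows that the first sum is at least $\frac{\bar a}2\sum_{t<n}\alpha_t-\alpha_0X$. The second sum is bounded, so $|\theta_n|\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
\begin{proof}
Let $x_t=v_t-f(s_t)$ and $e_t=f(s_t)-V^\ast(s_t)$, and put $A=\sum_{t<n}\E|x_t|^p$ and $B=\sum_{t\le n}\E|e_t|^p$. We write $\E[D_t\mid\Hist_t]=\Delta_t+\Delta_t'$, where
\[
\Delta_t=\bar D_{s_t}(v_t,g_{t+1})-\bar D_{s_t}(f(s_t),f),\qquad
\Delta_t'=\bar D_{s_t}(f(s_t),f)-\bar D_{s_t}(V^\ast(s_t),V^\ast).
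\]
Since $g_{t+1}$ is determined by $\Hist_t$, lemma~\ref{lem:drift} gives
\begin{align*}
-\Delta_tJ(x_t)&\ge c|x_t|^p-b\big(\E[|x_{t+1}|^p\mid\Hist_t]-|x_t|^p\big),\\
|\Delta_t'J(x_t)|&\le2|x_t|^{p-1}\big(|e_t|+\E[|e_{t+1}|^p\mid\Hist_t]^{1/p}\big).
\end{align*}
We take expectations and sum over $t<n$. The terms with $b$ telescope and cost at most $M^p$. To the second line we apply H\"older's inequality, jointly over $t$ and the randomness. This yields
\[
\E\sum_{t<n}D_tJ(f(s_t)-v_t)\ge cA-M^p-4A^{1-1/p}B^{1/p}.
\]
Together with~\eqref{eq:test}, we get $A\le A_0+\frac8cA^{1-1/p}B^{1/p}$, where $A_0=2(\Gamma+M^p)/c$. It follows that $A^{1/p}\le A_0^{1/p}+\frac8cB^{1/p}$. This is clear if $A\le A_0$, and otherwise we divide by $A^{1-1/p}$. Finally, Minkowski's inequality gives $n^{1/p}\Err_n\le A^{1/p}+B^{1/p}$, and $c\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}}\label{app:replay}
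\begin{proof}
Since $|\eta D_t(f(s_t)-v_t)|\le1/4$, all weights are positive. The sum that defines $g_t(s)$ is continuous and strictly decreasing in $v$, nonnegative at $0$ and nonpositive at $1$, so $g_t$ is well defined. The weights $\omega_{t+1}$ involve only transitions up to $t+1-K\le t-1$. Thus $g_t$ and $g_{t+1}$ are determined by $\Hist_t$.

Let $Z_t=\sum_f\omega_t(f)$. We condition on everything up to the computation of $D_t$, and average over the replay decisions at step $t$. By the choice of $v_t$, the conditional mean of $Z_{t+K}$ is
\[
Z_t+\eta D_t\sum_f\omega_t(f)J(f(s_t)-v_t)=Z_t.
\]
Hence $\E Z_t=1$ for all $t$, and $\E\ln\omega_t(f)\le0$ by Jensen's inequality. For each $f\in\F$ we therefore have
\[
\E\sum_{t<n}\ln\frac{\omega_{t+K}(f)}{\omega_t(f)}=\sum_{t=n}^{n+K-1}\E\ln\omega_t(f)+K\ln|\F|\le K\ln|\F|.
\]
On the other hand, $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Averaged over the replay decision, the term with index $t$ on the left is thus at least
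\[
\eta D_tJ(f(s_t)-v_t)-4\eta^2|f(s_t)-v_t|^p.
\]
Dividing by $\eta=c/8$ gives~\eqref{eq:test} with $\Gamma=8K\ln|\F|/c$. Lemma~\ref{lem:test} with $M=1$ completes the proof, since $2(\Gamma+1)/c\le16K\ln(e|\F|)/c^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
As before, $g_t$ and $g_{t+1}$ are determined by $\Hist_t$. We first check that
\begin{equation}\label{eq:sign}
D_t\,h_t(v_t,s_t)\le0.
\end{equation}
This is clear when $v_t$ is a root. All targets lie in $[0,1]$, so $D_t\ge0$ when $v_t=0$ and $D_t\le0$ when $v_t=1$. In the two remaining cases, either $v_t=0$ and $h_t(0,s_t)<0$, or $v_t=1$ and $h_t(1,s_t)>0$. This proves~\eqref{eq:sign}.

Let $\Phi_t=z_t^\top\Lambda_t^{-1}z_t$ and $l_t=\psi_t^\top\Lambda_t^{-1}\psi_t$. We have $\Lambda_{t+K}^{-1}\preceq\Lambda_t^{-1}$, $\Lambda_{t+K}^{-1}\psi_t=\Lambda_t^{-1}\psi_t/(1+l_t)$ and $\det\Lambda_{t+K}=(1+l_t)\det\Lambda_t$. By~\eqref{eq:sign},
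\[
\Phi_{t+K}\le\Phi_t+\frac{2D_th_t(v_t,s_t)+D_t^2l_t}{1+l_t}\le\Phi_t+4\ln(1+l_t).
\]
Hence $\Phi_t\le4\ln\det\Lambda_t$. Since $\|\psi_t\|^2\le2^{p-1}\le N$, the trace of $\Lambda_t$ is at most $N(1+n)$ for $t<n+K$. For such $t$ we get $\Phi_t\le4N\ln(1+n)$.

Fix $\theta$, and let $M=1+\|\theta\|$ and $x_t=V_\theta(s_t)-v_t$. Then $|x_t|\le M$ and $\|W_\theta\|^2\le M^{2p-2}$. For every $\lambda>0$,
\begin{align*}
\sum_{t<n}D_tJ(x_t)=\sum_{t=n}^{n+K-1}W_\theta^\top z_t
&\le\sum_{t=n}^{n+K-1}\Big(\lambda W_\theta^\top\Lambda_tW_\theta+\frac{\Phi_t}{4\lambda}\Big)\\
&\le\lambda KM^{2p-2}+\lambda\sum_{t<n}|x_t|^{2p-2}+\frac{KN\ln(1+n)}{\lambda}.
\end{align*}
With $\lambda=c/(2M^{p-2})$, this gives~\eqref{eq:test} for $f=V_\theta$ and
\[
\Gamma=\frac{cKM^p}{2}+\frac{2KM^{p-2}N\ln(1+n)}{c}.
\]
Since $K\ge2$ and $N\ln(1+n)\ge1$, we have $\Gamma+M^p\le3KM^pN\ln(1+n)/c$. Lemma~\ref{lem:test} gives the result.
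\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
By lemma~\ref{lem:moments} there is $\xi\in\U$ with $\gamma\|\xi\|_{p'}>1$. We realize it on outcomes $1,\dots,k$ with positive probabilities $\mu_i$, and write $\rho^+$ for the upper risk on this space. By the equality case of H\"older's inequality and a small perturbation, there is a strictly positive $Y_0$ with $\E Y_0^p\le1$ and $\gamma\E[\xi Y_0]>1$. The variable $Y=Y_0/(\gamma\rho^+(Y_0))$ then satisfies
\[
\E Y^p\le1,\qquad\gamma\rho^+(Y)=1.
\]
Its smallest value $y_-$ lies in $(0,1]$, and its largest value $y_+$ is at least $1/\gamma$. Let
\[
h=\frac{1-\gamma}{2y_+},\qquad\epsilon=\gamma h\,(2n)^{-1/p}.
\]

\emph{The chain.} The states are the nodes of a finite tree with labels $e(s)$. The chain starts at the root, whose label is $\epsilon$. A node is a leaf if its depth is $n$ or its label is at least $h$, and every leaf moves to the root. Any other node $s$ is treated as follows.
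\begin{itemize}
\item If $e(s)<\epsilon$, it moves to a single child, with label $e(s)/\gamma$.
\item If $e(s)\ge\epsilon$, it moves with probability $\mu_i$ to its $i$-th child, with label $e(s)Y(i)$.
\end{itemize}
The chain is irreducible, and all labels lie in $[\epsilon y_-,(1-\gamma)/2]$. At every node that is not a leaf,
\begin{equation}\label{eq:labels}
\gamma\rho_s^+(e(s'))=e(s),\qquad\E[e(s')^p\mid s]\le e(s)^p+(\epsilon/\gamma)^p.
\end{equation}

\emph{The two problems.} The rewards are the deterministic functions
\[
r^0(s)=\frac{1-\gamma}2,\qquad r^1(s)=\frac{1-\gamma}2-e(s)+\gamma\rho_s^+(e(s')).
\]
Both lie in $[0,1-\gamma]$. Substitution in $V=TV$ shows that the value functions are $V^0=\frac12$ and $V^1=\frac12-e$. With $\phi(s)=(\frac12,-e(s))$, they correspond to $\theta=(1,0)$ and $\theta=(1,1)$. By~\eqref{eq:labels}, the rewards agree except at the leaves.

\emph{The error.} Let $\tau$ be the first time at which the chain is at a leaf. By~\eqref{eq:labels}, $\E\,e(s_{\min(\tau,n-1)})^p\le n(\epsilon/\gamma)^p$. A leaf reached before time $n$ has label at least $h$, so
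\[
\Pr(\tau<n)\le n\Big(\frac{\epsilon}{\gamma h}\Big)^p=\frac12.
\]
Run the algorithm on both problems with the same states and the same internal randomness. On the event $\tau\ge n$ it makes the same predictions $v_0,\dots,v_{n-1}$ in both, and
\[
|v_t-V^0(s_t)|+|v_t-V^1(s_t)|\ge e(s_t)\ge\epsilon y_-.
\]
The two expected average errors therefore sum to at least $\epsilon y_-/2$. One of them is at least $\epsilon y_-/4=c'n^{-1/p}$, where $c'=2^{-1/p}\gamma hy_-/4$ does not depend on $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}
\begin{proof}
Let $\tilde\gamma=\gamma\nu^{-1/p}$, which is below one since $m_p\ge1$. For two functions $g,g'$ on state-action pairs, the targets differ by $\tilde\gamma Z$, where
\[
Z=\nu^{1/p}\big(\max_{a}g(s',a)-\max_{a}g'(s',a)\big).
\]
If $a'$ is the next action on the trajectory, then
\[
|Z|^p\le\nu\max_a|g(s',a)-g'(s',a)|^p\le\E\big[\,|g(s',a')-g'(s',a')|^p\mid s'\big].
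\]
Thus $\|Z\|_p\le y$, with $y$ defined for the chain of pairs, and the proof of lemma~\ref{lem:drift} applies with $\tilde\gamma$ in place of $\gamma$. Apart from that lemma, the proofs of lemma~\ref{lem:test} and theorems~\ref{thm:replay} and~\ref{thm:linear} use only that the targets lie in $[0,1]$ and that the expected TD error of the function being learned is zero. Both hold for $Q^\ast$.
\end{proof}

\end{document}
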